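# On the number of test functions for the Moreau–Rockafellar–Robinson qualification condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Théra proved that a lower semi-continuous convex function on a Banach space, finite at a point, is continuous there if it satisfies the exact conjugate sum formula with every lower semi-continuous convex partner finite at that point. We ask how far the class of partners can be reduced. In dimension $n\ge1$, exactly $n+1$ partners are needed. In $\ell_p$, $1<p<\infty$, and in the infinite-dimensional quotients of its closed subspaces, no countable union of Mosco-compact families of partners suffices: the least number of such families is the bounding number $\mathfrak b$. By contrast, we construct an infinite-dimensional separable reflexive space in which countably many such families do suffice. The lower bound comes from a sum theorem without qualification condition: every maximal monotone operator on $\ell_p$ remains maximal after adding the subdifferential of $\frac1p\sum a_n|x_n|^p$, provided that $a_n\ge1$ increases slowly enough, at a rate depending on the operator.

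## 1. Introduction and notation

Let $X$ be a real Banach space with dual $X^*$, and let $\Gamma_0(X)$ be the class of proper lower semi-continuous convex functions on $X$. For $\Phi\in\Gamma_0(X)$ we write $\Phi^*$ for the conjugate, $\partial\Phi$ for the subdifferential and $[\Phi\le r]$ for a sub-level set. The indicator and support functions of a set $D$ are $\iota_D$ and $\sigma_D$, and $\mathbb N=\{1,2,\dots\}$.

Two functions $\Phi,\Psi\in\Gamma_0(X)$ whose domains meet form an *exact pair* if
$$(\Phi+\Psi)^*(y)=\min_{z\in X^*}\big(\Phi^*(z)+\Psi^*(y-z)\big)\qquad\forall y\in X^*. \tag{1}$$
An exact pair satisfies the sum rule
$$\partial(\Phi+\Psi)=\partial\Phi+\partial\Psi. \tag{2}$$
In the other direction, the equality case of Fenchel's inequality gives (1) whenever the operator $\partial\Phi+\partial\Psi$ is onto.

The Moreau–Rockafellar–Robinson condition asks that one function be finite and continuous at a point where the other is finite. It implies (1), see [10]. Robinson [12] and Attouch and Brézis [2] replaced it by conditions on the difference of the domains, and Burachik and Jeyakumar [7] used a closedness condition on the epigraphs of the conjugates. All these refinements involve both functions.

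Ernst and Théra [8] showed that the condition cannot be weakened if it is to bear on one function only. Place the reference point at the origin, and call $\Psi\in\Gamma_0(X)$ a *partner* if $\Psi(0)$ is finite. We say that a family of partners is a *test family* if every $\Phi\in\Gamma_0(X)$ which is finite at $0$ and forms an exact pair with each member is continuous at $0$. By [8, Theorem 2], the family of all partners is a test family.

The partners used in that proof depend on $\Phi$. One of them is obtained by applying Baire's theorem to the polar of a sub-level set of $\Phi^*$. It is natural to ask whether a small family, fixed in advance, would do: a sequence, for instance, or a family depending continuously on finitely many parameters.

We measure size in two ways. Recall [11] that $\Psi_k\to\Psi$ *in the sense of Mosco* if $\Psi(x)\le\liminf\Psi_k(x_k)$ whenever $x_k\to x$ weakly, and every $x$ is the norm limit of a sequence $(u_k)$ with $\limsup\Psi_k(u_k)\le\Psi(x)$. A family of partners is *compact* if each of its sequences has a subsequence converging in this sense to a member of the family. Let $\tau(X)$ be the least cardinality of a test family, and $\kappa(X)$ the least number of compact families whose union is a test family. Clearly $\kappa(X)\le\tau(X)$.

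The answers involve two standard cardinals lying between $\aleph_1$ and the continuum $\mathfrak c$ (see [4]). A subset of $\mathbb N^{\mathbb N}$ is *bounded* if a single function eventually dominates each of its members, and $\mathfrak b$ is the least size of an unbounded subset. The least size of a non-meagre subset of a non-empty perfect Polish space is $\operatorname{non}(\mathcal M)$.

Our main result (Theorem 2, Section 3) gives $\tau(\mathbb R^n)=n+1$ and, for $1<p<\infty$,
$$\kappa(\ell_p)=\mathfrak b\le\tau(\ell_p)\le\operatorname{non}(\mathcal M).$$
Thus, even in Hilbert space, the theorem of [8] becomes false when the partners are confined to any countable union of compact families. This is not a consequence of reflexivity: Theorem 3 (Section 4) provides an infinite-dimensional separable reflexive space with $\kappa(X)\le\aleph_0$.

The lower bound rests on Theorem 1 (Section 2). For $p=2$, it says that the sum of a maximal monotone operator and a diagonal operator is maximal monotone when the eigenvalues of the latter increase to infinity slowly enough. The conditions of [2, 12] do not give this. For instance, if the first operator has relatively compact domain, the difference of the domains generates a dense meagre cone. Example 1 shows that our growth condition has the right form.

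Approximating one operator and bounding the approximants is the method of Brézis, Crandall and Pazy [5]. The new point is that the bound needs no hypothesis on the other operator. The closest earlier results known to us are linear: quasicentral approximate units (Arveson [1]), and the unbounded operators with bounded commutators built from them by Baaj and Julg [3]. The use of $\mathfrak b$ in uniform boundedness arguments appears in Saxon and Sánchez Ruiz [14]. The space of Section 4 was suggested by the theory of weak\*-continuous selections of Hahn–Banach extensions and its obstructions (see Zippin [16] and Kalton [9]).

We use three classical facts on reflexive spaces ([13], [15, Chapter 32]):

- the subdifferential of a function in $\Gamma_0(X)$ is maximal monotone;
- the sum of two maximal monotone operators, one of them everywhere defined, is maximal monotone;
- a maximal monotone operator whose inverse is bounded on bounded sets is onto.

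## 2. Slowly increasing weights in $\ell_p$

Fix $1<p<\infty$, with conjugate exponent $q$. Let $T_lx$ be the sequence obtained from $x$ by replacing its coordinates of index less than $l$ by $0$. A *weight* is a non-decreasing sequence $a=(a_n)$ with $a_1\ge1$. Set
$$\Phi_a(x)=\frac1p\sum_n a_n|x_n|^p,\qquad J_ax=\big(a_n|x_n|^{p-1}\operatorname{sgn}x_n\big)_n .$$
Then $\Phi_a\in\Gamma_0(\ell_p)$, and $\partial\Phi_a(x)$ is $\{J_ax\}$ if $J_ax\in\ell_q$ and is empty otherwise. If $a$ is unbounded, the sub-level sets of $\Phi_a$ are norm-compact. We write $a^m$ for the bounded weight $(\min(a_n,m))_n$.

Given $h:\mathbb N\to\mathbb N$, we call $a$ *$h$-doubling* if, for some $C\ge1$,
$$a_{h(n)}\le Ca_n\qquad\forall n. \tag{3}$$
Every $a^m$ then satisfies (3) with the same $C$. If $h$ eventually dominates $h'$, every $h$-doubling weight is $h'$-doubling.

Unbounded $h$-doubling weights always exist. Indeed, we may enlarge $h$ so that it is non-decreasing and $h(n)>n$. Put $k_1=1$, $k_{i+1}=h(k_i)$, and $a_n=i$ for $k_i\le n<k_{i+1}$. Then (3) holds with $C=3$.

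Call a set $G\subset\ell_p\times\ell_q$ *tame* if its projection on $\ell_p$ is bounded and
$$\limsup_k\frac{\langle x^k-x,w^k\rangle}{1+\|w^k\|}\ge0 \tag{4}$$
whenever $(x^k,w^k)\in G$ and $x^k\to x$ weakly. This is a normalized relative of the generalized pseudo-monotonicity of Browder and Hess [6].

**Lemma 1.** *Let $G$ be tame, $n\in\mathbb N$ and $\eta>0$. There is $n'>n$ such that, for every $(x,w)\in G$, some integer $l\in[n,n')$ satisfies*
$$\langle T_lx,w\rangle\ge-\eta\,(1+\|w\|).$$

*Proof of Lemma 1:* Otherwise, for each $k>n$ there is $(x^k,w^k)\in G$ such that $\mu^k=w^k/(1+\|w^k\|)$ satisfies $\langle T_lx^k,\mu^k\rangle<-\eta$ for all $l\in[n,k)$. Along a subsequence, $x^k\to x$ weakly. Fix $l\ge n$ with $\|T_lx\|\le\eta/2$. Since $I-T_l$ has finite rank,
$$\langle x^k-x,\mu^k\rangle=\langle T_lx^k,\mu^k\rangle-\langle T_lx,\mu^k\rangle+o(1)\le-\eta/2+o(1).$$
This contradicts (4). $\square$

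The index $l$ depends on $(x,w)$, but the interval containing it does not. This is enough for an a priori estimate.

**Lemma 2.** *For every tame set $G$ there is $h_G:\mathbb N\to\mathbb N$ with the following property. Let $a$ be an $h_G$-doubling weight, $A:\ell_p\rightrightarrows\ell_q$ a maximal monotone operator, and $y\in\ell_q$. Suppose that for every $m\in\mathbb N$ there is $x^m$ with*
$$(x^m,\,y-J_{a^m}x^m)\in G\cap\operatorname{gph}A .$$
*Then $y$ belongs to the range of $A+\partial\Phi_a$.*

*Proof of Lemma 2:* Let $R$ bound the norms of the first components of $G$. Put $n_1=1$, and let $n_{i+1}$ be given by Lemma 1 for $n=n_i$ and $\eta=1/i!$. Define $h_G(n)=n_{i+2}$ for $n_i\le n<n_{i+1}$. Let $C$ be as in (3), and put $C_1=C^{q-1}$.

Fix $m$, and write $x=x^m$, $z=J_{a^m}x$, $w=y-z$ and $b_n=(a^m_n)^{q-1}$. Then
$$|b_nx_n|^p=b_nx_nz_n=|z_n|^q. \tag{5}$$
Put $l_0=1$, and for $i\ge1$ choose $l_i\in[n_i,n_{i+1})$ such that
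$$\langle T_{l_i}x,w\rangle\ge-(1+\|w\|)/i!. \tag{6}$$
For all $i\ge0$ we have $l_{i+1}\le h_G(l_i)$, and hence $b_{l_{i+1}}\le C_1b_{l_i}$. Consider
$$v=b_1x+\sum_{i\ge1}(b_{l_i}-b_{l_{i-1}})\,T_{l_i}x .$$
The series converges absolutely, because $(b_n)$ is bounded and non-decreasing. For $l_i\le n<l_{i+1}$ we have $v_n=b_{l_i}x_n$ and $b_n/C_1\le b_{l_i}\le b_n$. By (5),
$$\|v\|\le\|z\|^{q-1},\qquad\langle v,z\rangle\ge\|z\|^q/C_1 .$$
Since $0\le b_{l_i}-b_{l_{i-1}}\le C_1^ib_1$, relation (6) gives $\langle v,w\rangle\ge-K(1+\|w\|)$, where $K=a_1^{q-1}(R+e^{C_1})$. Therefore
$$\|z\|^q/C_1\le\langle v,y\rangle-\langle v,w\rangle\le\|y\|\,\|z\|^{q-1}+K(1+\|y\|+\|z\|).$$
As $q>1$, it follows that $\|J_{a^m}x^m\|\le L$, with $L$ independent of $m$.

If $a$ is bounded, then $a^m=a$ for large $m$ and the conclusion is immediate. Otherwise $a_l\to\infty$, and (5) yields $\|T_lx^m\|\le(L/a_l)^{q-1}$ for $m\ge a_l$. Along a subsequence, $x^m$ thus converges in norm to some $\bar x$, and $J_{a^m}x^m$ converges weakly to some $\bar z\in\ell_q$. Comparing coordinates gives $\bar z=J_a\bar x$. The pair $(\bar x,y-\bar z)$ is monotonically related to the graph of $A$, so it belongs to that graph. $\square$

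**Theorem 1.** *Let $1<p<\infty$.*

*i) For every maximal monotone operator $A:\ell_p\rightrightarrows\ell_q$ there is $h$ such that $A+\partial\Phi_a$ is maximal monotone and onto for every $h$-doubling weight $a$.*

*ii) For every compact family $\mathcal K$ of partners on $\ell_p$ there is $h$ such that $\partial\Phi_a+\partial\Psi$ is onto for every $\Psi\in\mathcal K$ and every $h$-doubling weight $a$. In particular, all these pairs $(\Phi_a,\Psi)$ are exact.*

*Proof of Theorem 1:* i) We first check that $G_R=\{(x,w)\in\operatorname{gph}A:\|x\|\le R\}$ is tame. Suppose that (4) fails, and put $t_k=1/(1+\|w^k\|)$. Along a subsequence, $t_k\to t$, $t_kw^k\to\mu$ weakly, and $\langle x^k-x,t_kw^k\rangle\to-\gamma<0$. Passing to the limit in $t_k\langle x^k-u,w^k-u^*\rangle\ge0$ gives
$$\langle x-u,\mu-tu^*\rangle\ge\gamma\qquad\forall(u,u^*)\in\operatorname{gph}A.$$
If $t>0$, maximality puts $(x,\mu/t)$ in the graph, and we take this pair for $(u,u^*)$. If $t=0$, we take $u=x^k$ and let $k\to\infty$. Both cases give the contradiction $0\ge\gamma$.

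Fix $(u,u^*)\in\operatorname{gph}A$ and integers $k_1<k_2<\cdots$ with $\|T_{k_i}u\|^p\le1/i!$. Choose $h$ such that $h(k_i)\ge k_{i+1}$ for all $i$, and $h(n)\ge h_{G_R}(n)$ for all integers $1\le R\le n$. Let $a$ satisfy (3). Then $a_{k_{i+1}}\le C^ia_{k_1}$, so $\Phi_a(u)<\infty$.

The operator $A+J_{a^m}$ is maximal monotone. For $(x,w)\in\operatorname{gph}A$,
$$\langle x-u,\,w+J_{a^m}x-u^*\rangle\ge\Phi_{a^m}(x)-\Phi_{a^m}(u)\ge\tfrac1p\|x\|^p-\Phi_a(u).$$
Its inverse is therefore bounded on bounded sets, uniformly in $m$. For each $y$, the inclusions $y\in Ax^m+J_{a^m}x^m$ consequently have solutions with $\sup_m\|x^m\|<\infty$. By Lemma 2, $A+\partial\Phi_a$ is onto.

The weight $(a_n+1)$ is also $h$-doubling, so $A+\partial\Phi_a+J_1$ is onto, where $J_1$ corresponds to the constant weight $1$. Let $(x_0,y_0)$ be monotonically related to the graph of $A+\partial\Phi_a$. Choose $x$ with $y_0+J_1x_0-J_1x\in(A+\partial\Phi_a)x$. Then $\langle x-x_0,J_1x-J_1x_0\rangle\le0$, and strict monotonicity gives $x=x_0$. Thus $(x_0,y_0)$ lies in the graph, which proves maximality.

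ii) Now let $G_R$ consist of the pairs $(x,w)$ such that $\|x\|\le R$ and, for some $\Psi\in\mathcal K$, both $\Psi(x)\le R$ and $w\in\partial\Psi(x)$. Take $(x^k,w^k)\in G_R$, with associated functions $\Psi_k$, and suppose $x^k\to x$ weakly. Along a subsequence, $\Psi_k\to\Psi\in\mathcal K$ in the sense of Mosco, so $\Psi(x)\le\liminf\Psi_k(x^k)\le R$. Choose $u^k\to x$ in norm with $\limsup\Psi_k(u^k)\le\Psi(x)$. Then
$$\liminf\,\langle x^k-u^k,w^k\rangle\ge\liminf\big(\Psi_k(x^k)-\Psi_k(u^k)\big)\ge0,$$
which implies (4). So $G_R$ is tame. Put $h(n)=\max_{1\le R\le n}h_{G_R}(n)$, the maximum being over integers.

Let $a$ be $h$-doubling, $\Psi\in\mathcal K$ and $y\in\ell_q$. The coercive function $\Phi_{a^m}+\Psi-y$ has a minimizer $x^m$. Since $\Phi_{a^m}$ is continuous, $y-J_{a^m}x^m\in\partial\Psi(x^m)$. Moreover,
$$\tfrac1p\|x^m\|^p+\Psi(x^m)-\langle x^m,y\rangle\le\Psi(0).$$
As $\Psi$ has a continuous affine minorant, $\|x^m\|$ and $\Psi(x^m)$ are bounded above by a single integer $R$. Lemma 2 applies to $G_R$ and $A=\partial\Psi$. $\square$

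No weaker type of growth condition is possible, even when the partner is the indicator of a subspace.

**Example 1.** *For every $h$ there is a closed subspace $M\subset\ell_p$ such that the pair $(\Phi_a,\iota_M)$ satisfies (2) only if the weight $a$ is $h$-doubling.*

We may assume $h$ non-decreasing. For even $r$, let $k(r)$ be the exponent of $2$ in $r$. Choose an injection $r\mapsto r'$ from the even to the odd positive integers with $r'\ge h(2r)$, and put
$$M=\{x\in\ell_p: x_r=k(r)\,x_{r'}\text{ for all even }r\}.$$

Suppose that $a$ is not $h$-doubling. For each $k\ge1$ there is $n\ge2^{k+2}$ with $a_{h(n)}\ge k^pa_n$. The interval $[n/2,n]$ contains an integer $r=r_k$ with $k(r)=k$, and then $a_{r'}\ge k^pa_r$. For these $r$, set
$$x_{r'}=a_{r'}^{1-q},\qquad x_r=kx_{r'},\qquad y_r=a_rx_r^{p-1}+1/k,$$
and let all other coordinates of $x$ and $y$ vanish.

We have $(J_ax)_{r'}=1$ and $(J_ax)_r\le1/k$. Hence $y_r\le2/k$ and $x_r\le k^{1-q}$. It follows that $y\in\ell_q$ and
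$$p\,\Phi_a(x)=\sum_k y_{r_k}x_{r_k}\le2\sum_k k^{-q}<\infty,$$
so $x\in M$. Summing the scalar subgradient inequalities pair by pair gives $\Phi_a(u)\ge\Phi_a(x)+\langle u-x,y\rangle$ for all $u\in M$. Thus $y\in\partial(\Phi_a+\iota_M)(x)$. However, $\partial\Phi_a(x)$ is empty, because $J_ax\notin\ell_q$.

## 3. The main result

The upper bounds use a variant of the square-root partner of [8]. For $v\in X$, set
$$\Theta_v(x)=\min\{-\sqrt t:\ 0\le t\le1,\ x=tv\},$$
with $\min\emptyset=+\infty$. This is a partner. By compactness of $[0,1]$, norm convergence $v_k\to v$ implies Mosco convergence $\Theta_{v_k}\to\Theta_v$. Hence $\{\Theta_v:v\in Q\}$ is a compact family whenever $Q$ is norm-compact.

**Lemma 3.** *Let $\Phi\in\Gamma_0(X)$ with $\Phi(0)=0$. If $(\Phi,\Theta_v)$ satisfies (2), then $tv\in[\Phi\le1]$ for all small $t>0$. If this holds for all $v$ in a non-empty compact convex symmetric set $Q$, then $\varepsilon Q\subset[\Phi\le1]$ for some $\varepsilon>0$.*

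*Proof of Lemma 3:* Suppose that $\Phi(tv)=+\infty$ for all $t>0$. Then $v\ne0$ and $\Phi+\Theta_v=\iota_{\{0\}}$, whose subdifferential at $0$ is $X^*$. Since $\partial\Theta_v(0)$ is empty, (2) fails. So $\Phi(tv)$ is finite for some $t>0$, and the first assertion follows by convexity.

The span of $Q$, normed by the gauge of $Q$, is a Banach space. The trace of $[\Phi\le1]$ on it is closed, convex and absorbing, and is therefore a neighbourhood of $0$. $\square$

**Theorem 2.** *Let $X\neq\{0\}$ be a real Banach space.*

*i) If $\dim X=n<\infty$, then $\tau(X)=n+1$.*

*ii) If $X$ is separable, then $\kappa(X)\le\mathfrak b$ and $\tau(X)\le\operatorname{non}(\mathcal M)$.*

*iii) Let $X$ be an infinite-dimensional quotient of a closed subspace of $\ell_p$, $1<p<\infty$. Given fewer than $\mathfrak b$ compact families of partners, there is $\Phi\in\Gamma_0(X)$, with $\Phi(0)=0$ and norm-compact sub-level sets, which forms an exact pair with all their members. This function is continuous at no point of its domain. Consequently, $\kappa(X)=\mathfrak b$.*

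*Proof of Theorem 2:* For the upper bounds, let $\Phi$ be finite at $0$ and form an exact pair with each member of the proposed family. We may assume $\Phi(0)=0$. It suffices to show that $[\Phi\le1]$ is a neighbourhood of $0$.

i) Let $v_0,\dots,v_n$ be the vertices of a simplex having $0$ in its interior. By Lemma 3, the functions $\Theta_{v_i}$ form a test family.

Conversely, let $\Psi_1,\dots,\Psi_n$ be partners, and take $x_i$ in the relative interior of $\operatorname{Dom}\Psi_i$. Choose a non-zero $f\in X^*$ vanishing at $x_1,\dots,x_{n-1}$, with its sign such that $f(x_n)\le0$. The function $\Phi=\iota_{[f\le0]}$ is discontinuous at $0$.

If $f$ is negative at some point of $\operatorname{Dom}\Psi_i$, then $\Phi$ is continuous there, so $(\Phi,\Psi_i)$ is exact. Otherwise $f\ge0$ on $\operatorname{Dom}\Psi_i$ and $f(x_i)=0$, so $f$ vanishes on this domain. Then $\Phi+\Psi_i=\Psi_i$, and (1) holds with $z=0$. Thus $n$ partners never suffice.

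ii) Let $(d_j)$ be dense in the unit ball of $X$. For $g\in\mathbb N^{\mathbb N}$, the set
$$Q_g=\overline{\operatorname{conv}}\,\{\pm d_j/n:\ n\in\mathbb N,\ j\le g(n)\}$$
is compact, being the closed convex hull of a null sequence. Let $\mathcal G\subset\mathbb N^{\mathbb N}$ be unbounded and of size $\mathfrak b$. We use the families $\{\Theta_v:v\in Q_g\}$, $g\in\mathcal G$.

By Lemma 3, $\mathcal G$ is the union of the sets $\mathcal G_k=\{g\in\mathcal G:Q_g\subset k[\Phi\le1]\}$, $k\in\mathbb N$. A countable union of bounded subsets of $\mathbb N^{\mathbb N}$ is bounded, so some $\mathcal G_k$ is unbounded. Then $\sup_{g\in\mathcal G_k}g(n)=\infty$ for some $n$. The closed set $[\Phi\le1]$ contains every $d_j/(nk)$, and hence a ball centred at $0$.

For the second bound, take a non-meagre set $S\subset X$ of size $\operatorname{non}(\mathcal M)$, and use the partners $\Theta_{\pm v}$, $v\in S$. By Lemma 3, the integer multiples of $[\Phi\le1]\cap(-[\Phi\le1])$ cover $S$. This closed convex symmetric set therefore has non-empty interior, so it is a neighbourhood of $0$.

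iii) Let $Y\subset\ell_p$ be a closed subspace, and $\pi:Y\to X$ a quotient map with kernel $N$. For a partner $\Psi$ on $X$, let $\widetilde\Psi$ equal $\Psi\circ\pi$ on $Y$ and $+\infty$ elsewhere. Since $Y$ is weakly closed and $\pi$ is weakly continuous and open, this operation preserves Mosco convergence. It thus takes compact families to compact families.

Theorem 1 ii) assigns a function from $\mathbb N^{\mathbb N}$ to each lifted family. There are fewer than $\mathfrak b$ of these functions, so a single $h$ eventually dominates each of them. Take an unbounded $h$-doubling weight $a$, and set
$$\Phi(\xi)=\min\{\Phi_a(x):x\in Y,\ \pi x=\xi\}.$$
This function is convex and vanishes at $0$, and its sub-level sets $\pi(Y\cap[\Phi_a\le r])$ are compact. Hence $\Phi\in\Gamma_0(X)$. Since $\dim X=\infty$, it is bounded above on no ball.

Let $\Psi$ belong to one of the given families, and let $\eta\in X^*$. Extend $\eta\circ\pi$ to $y\in\ell_q$. By the choice of $a$, there are $x\in Y$ and $z\in\partial\Phi_a(x)$ with $y-z\in\partial\widetilde\Psi(x)$. As $\widetilde\Psi$ is constant on $x+N$, the functional $y-z$ vanishes on $N$. Therefore $z|_Y=\zeta\circ\pi$ for some $\zeta\in X^*$, and $\eta-\zeta\in\partial\Psi(\pi x)$. Also,
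$$\Phi_a(u)\ge\Phi_a(x)+\langle u-x,z\rangle\ge\Phi(\pi x)+\langle\pi u-\pi x,\zeta\rangle\qquad\forall u\in Y,$$
so $\zeta\in\partial\Phi(\pi x)$. Thus $\partial\Phi+\partial\Psi$ is onto, and the pair is exact. This proves $\kappa(X)\ge\mathfrak b$, and ii) gives equality. $\square$

Martin's axiom implies $\mathfrak b=\mathfrak c$, whereas $\operatorname{non}(\mathcal M)=\aleph_1<\mathfrak c$ in the Cohen model [4]. For $1<p<\infty$, whether $\ell_p$ has a test family of cardinality less than $\mathfrak c$ is therefore independent of ZFC.

## 4. A reflexive space with a $\sigma$-compact test family

We now show that Theorem 2 iii) does not extend to all separable reflexive spaces.

For $k\ge2$, let $\mathcal T_k$ be the set of sequences of non-zero integers of length between $1$ and $k$. We regard the sets $\mathcal T_k$ as pairwise disjoint and call their elements *nodes*. A *root* is a node of length $1$, and a *child* of $t$ is an extension of $t$ by one entry. We write $\operatorname{sgn}t$ for the sign of the last entry of $t$.

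On $Z_k=\ell_2(\mathcal T_k\times\{1,2\})$, let $e_t$ and $f_t$ be the evaluations at $(t,1)$ and $(t,2)$. If $t$ has initial segments $t_1,\dots,t_j=t$, put
$$F_t=\sum_{i=2}^j\big(e_{t_i}-(\operatorname{sgn}t_i)\,f_{t_{i-1}}\big).$$
Give $Z_k$ the equivalent norm
$$\|z\|=\max\Big\{\frac{\|z\|_2}{\sqrt{2k}},\ \|z\|_\infty,\ \sup_{t\in\mathcal T_k}|F_t(z)|\Big\}.$$
Let $Z$ be the $\ell_2$-sum of these spaces, and let $X=Z^*$. Then $X$ is separable and reflexive, $X^*=Z$, and $e_t$, $f_t$, $F_t$ lie in the unit ball of $X$.

List all the $e_t$ and $f_t$ as a sequence $(b_i)$, so that $f_t$ immediately follows $e_t$ and each node precedes its children. In this order, every truncation of $F_t$ has the form $F_{t_i}$ or $F_{t_i}\pm f_{t_i}$. The initial coordinate projections of $Z$ thus have norm at most $2$. By reflexivity, $(b_i)$ is a Schauder basis of $X$, with projections $P_r$ satisfying $\|P_r\|\le2$. We put $P_0=0$.

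For $t\in\mathcal T_k$ as above, define $y_t\in Z_k$ by
$$\langle e_{t_i},y_t\rangle=1,\qquad\langle f_{t_{i-1}},y_t\rangle=\operatorname{sgn}t_i\qquad(2\le i\le j),$$
all other coordinates being $0$. For any node $s$, the only summand of $\langle F_s,y_t\rangle$ that can be non-zero is the one at the first level where $s$ and $t$ differ, and its modulus is at most $1$. Hence $\|y_t\|\le1$.

Let $Q=\{\sum_i s_i2^{-i}b_i:|s_i|\le1\}$, a compact convex symmetric set. Let $\mathcal D$ be the class of non-empty closed convex subsets $D$ of the closed ball of radius $3$ in $X$ such that $P_rD\subset D$ for all $r\ge0$. For $D\in\mathcal D$, $v\in Q$ and $\lambda\in\mathbb N$, define the partner
$$\Psi_{D,v,\lambda}(x)=\min\{-\lambda s:\ 0\le s\le1,\ x\in D+sv\}.$$

**Theorem 3.** *In the space $X$ just constructed, the families $\mathcal K_0=\{\Theta_v:v\in Q\}$ and $\mathcal K_\lambda=\{\Psi_{D,v,\lambda}:D\in\mathcal D,\ v\in Q\}$, $\lambda\in\mathbb N$, are compact, and their union is a test family. In particular, $\kappa(X)\le\aleph_0$.*

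*Proof of Theorem 3:* We already know that $\mathcal K_0$ is compact. Since $X$ is separable, every sequence in $\mathcal D\times Q$ has a subsequence $(D^j,v^j)$ such that $v^j\to v$ in norm and $D^j\to D$ in the Painlevé–Kuratowski sense. Clearly $D\in\mathcal D$. If points $x^j\in D^j$ converge weakly to $x$ along a subsequence, then $P_rx^j\to P_rx$ in norm. Thus $P_rx\in D$ for all $r$, and $x\in D$. Together with the compactness of $[0,1]$, this gives $\Psi_{D^j,v^j,\lambda}\to\Psi_{D,v,\lambda}$ in the sense of Mosco. So $\mathcal K_\lambda$ is compact.

Suppose that $\Phi\in\Gamma_0(X)$, with $\Phi(0)=0$, forms an exact pair with all these partners but is discontinuous at $0$. By Lemma 3, $2\varepsilon Q\subset[\Phi\le1]$ for some $\varepsilon\in(0,1]$. Let $E$ be the span of $Q$, normed by the gauge of $Q$. Let $U\subset Q$ be the open ball of radius $\varepsilon$ centred at $0$ in this Banach space, with the topology of $E$.

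*Step 1: choice of $D$.* A function in $\Gamma_0(X)$ is continuous at $0$ if all sub-level sets of its conjugate are bounded [10]. Since $\inf\Phi^*=0$, convexity then shows that $C=[\Phi^*\le1]$ is unbounded. By Fenchel's inequality, $|\langle v,u\rangle|\le2$ for $v\in2\varepsilon Q$ and $u\in C$. In particular, $H_m=\sup_{u\in C}\|P_m^*u\|$ is finite for every $m$. So the restrictions of the elements of $C$ to the span of $\{b_i:i>m\}$ have unbounded norms.

Put $m_0=0$. Given $m_{n-1}$, choose $u_n\in C$, an integer $r_n>m_{n-1}$, and $c_n$ in the span of $\{b_i:m_{n-1}<i\le r_n\}$, such that
$$\|c_n\|\le2^{-n},\qquad\langle c_n,u_n\rangle\ge2^n(n+3H_{m_{n-1}}+6),\qquad\|u_n-P_{r_n}^*u_n\|\le1.$$
Then choose a node $g_n$ such that $e_{g_n}$ has index greater than $r_n$, and let $m_n$ be the index of $f_{g_n}$.

At each stage only finitely many nodes are excluded. By serving each of countably many requirements infinitely often, we can arrange that $S=\{g_n:n\in\mathbb N\}$ contains:

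- infinitely many roots of each $\mathcal T_k$;
- for each $t\in S\cap\mathcal T_k$ of length less than $k$, infinitely many children of $t$ of each sign.

Put
$$w_n=c_n+e_{g_n},\qquad D_n=2^{-n}\operatorname{conv}\{P_rw_n:r\ge0\},\qquad D=\Big\{\sum_nx_n:x_n\in D_n\Big\}.$$
The set $D$ is compact and belongs to $\mathcal D$. If $x=\sum_i x_i\in D$ has $x_n=2^{-n}w_n$, then $x=P_{m_{n-1}}x+2^{-n}c_n+(x-P_{r_n}x)$, whence $\langle x,u_n\rangle\ge n+3$. Since $\Phi\ge\langle\cdot,u_n\rangle-1$, we obtain
$$x_n=2^{-n}w_n\ \Longrightarrow\ \Phi(x+v)\ge n\quad\forall v\in U. \tag{7}$$

*Step 2: multipliers.* Set
$$W(y,v)=\min_{x\in D}\big(\Phi(x+v)-\langle x,y\rangle\big).$$
This function is convex in $v$ and at most $1$ for $v\in2\varepsilon Q$, so it is continuous in $v$ on $U$. Moreover,
$$|W(y,v)-W(y',v)|\le\max_{x\in D}|\langle x,y-y'\rangle|\qquad\forall v\in U. \tag{8}$$
Hence $W$ is continuous on $X^*\times U$. For all $x\in D$, $v'\in X$ and $z\in X^*$,
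$$\Phi(x+v')-\langle x,y\rangle\ge\langle v',z\rangle-\Phi^*(z)-\langle x,y-z\rangle. \tag{9}$$
Call $z$ a *multiplier* at $(y,v)\in X^*\times U$ if
$$W(y,v)\le\langle v,z\rangle-\Phi^*(z)-\sigma_D(y-z).$$
In that case (9) shows that every minimizer in the definition of $W(y,v)$ maximizes $y-z$ on $D$, and that
$$\langle v'-v,z\rangle\le W(y,v')-W(y,v)\qquad\forall v'\in U. \tag{10}$$

Multipliers exist at every $(y,v)\in X^*\times U$. Indeed, $s\mapsto W(y,sv)$ is finite and convex on $[0,2]$. For large $\lambda$, the minimum of $W(y,sv)-s(\langle v,y\rangle+\lambda)$ over $[0,1]$ is therefore attained at $s=1$. For $\Psi=\Psi_{D,v,\lambda}$, exactness then provides $z$ with
$$\langle v,y\rangle+\lambda-W(y,v)=(\Phi+\Psi)^*(y)=\Phi^*(z)+\Psi^*(y-z).$$
Since $\Psi^*(y-z)\ge\sigma_D(y-z)+\langle v,y-z\rangle+\lambda$, this $z$ is a multiplier.

By reflexivity and weak lower semi-continuity, the pairs $(y,v)$ admitting a multiplier of norm at most $L$ form a closed subset of $X^*\times U$. Baire's theorem gives $L$, $\bar y\in X^*$, $\delta>0$ and a non-empty open set $U_0\subset U$ such that a multiplier of norm at most $L$ exists whenever $\|y-\bar y\|\le\delta$ and $v\in U_0$. We may assume $L\ge\|\bar y\|+\delta$.

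Consider such $y$, $v$ and $z$, and a minimizer $x=\sum_n x_n$ for $W(y,v)$. We have $\Phi(x+v)\le1+3L$. By (7), $x_n\ne2^{-n}w_n$ for $n>1+3L$. Since $x_n$ maximizes $y-z$ on $D_n$, there is $r$ with
$$P_rw_n\neq w_n,\qquad\langle w_n-P_rw_n,y-z\rangle\le0.$$
For this $r$ we have $w_n-P_rw_n=e_{g_n}+c_n-P_rc_n$, so $\langle e_{g_n},y-z\rangle\le6L2^{-n}$. The coordinates of $\bar y$ tend to $0$. Hence there is $n_0$, independent of $y$, $v$ and $z$, such that
$$\langle e_{g_n},z\rangle\ge\langle e_{g_n},y-\bar y\rangle-\delta/2\qquad\forall n\ge n_0. \tag{11}$$

*Step 3: choice of a branch.* Fix $k$ with $(k-1)\delta/4>L$. We construct nodes $t_1,\dots,t_k$ in $\mathcal T_k\cap\{g_n:n\ge n_0\}$, the first a root and each later one a child of its predecessor, together with points $v_1,\dots,v_k\in U_0$ and numbers $s_2,\dots,s_k>0$. Writing
$$y^j=\bar y+\delta y_{t_j},\qquad d_i=s_i(\operatorname{sgn}t_i)f_{t_{i-1}}\in E,$$
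we require at stage $j$ that
$$v_j+d_i\in U,\qquad W(y^j,v_j+d_i)-W(y^j,v_j)<s_i\delta/4\qquad(2\le i\le j). \tag{12}$$

For $j=1$, take any eligible root and any $v_1\in U_0$. Suppose that stage $j<k$ is complete. The conditions (12) are open in $v_j$, and a finite convex function on an interval is differentiable on a dense set. We can thus move $v_j$ slightly along $f_{t_j}$ to a point $v_{j+1}\in U_0$ where these conditions still hold and $W(y^j,\cdot)$ has a two-sided derivative in the direction $f_{t_j}$.

Choose a sign $\theta$ for which the derivative in the direction $\theta f_{t_j}$ is non-positive. For small $s_{j+1}>0$, the vector $d_{j+1}=s_{j+1}\theta f_{t_j}$ satisfies
$$v_{j+1}+d_{j+1}\in U,\qquad W(y^j,v_{j+1}+d_{j+1})-W(y^j,v_{j+1})<s_{j+1}\delta/4 .$$

Let $t_{j+1}=g_n$ be a child of $t_j$ of sign $\theta$. The only non-zero coordinates of $y^{j+1}-y^j$ are $\delta$ at $e_{g_n}$ and $\theta\delta$ at $f_{t_j}$. Every point of $D$ has coefficient $0$ on $f_{t_j}$, because $t_j\in S$, and a coefficient in $[0,2^{-n}]$ on $e_{g_n}$. By (8), replacing $y^j$ by $y^{j+1}$ changes $W$ by at most $\delta2^{-n}$. For a large enough eligible $n$, the finitely many strict inequalities persist. This completes stage $j+1$.

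Finally, $\|y^k-\bar y\|\le\delta$, so there is a multiplier $z$ at $(y^k,v_k)$ with $\|z\|\le L$. For $2\le i\le k$, relation (11) gives $\langle e_{t_i},z\rangle\ge\delta/2$, while (10) and (12) give $(\operatorname{sgn}t_i)\langle f_{t_{i-1}},z\rangle<\delta/4$. Therefore
$$L\ge\langle F_{t_k},z\rangle\ge(k-1)\delta/4>L,$$
a contradiction. $\square$

Two questions are left open. We have determined $\kappa(\ell_p)$, but have only located $\tau(\ell_p)$ between $\mathfrak b$ and $\operatorname{non}(\mathcal M)$. Also, the test family of Theorem 3 is uncountable, and we do not know whether some infinite-dimensional Banach space has a countable one.

## References

[1] W. Arveson, *Notes on extensions of C\*-algebras*, Duke Math. J. **44** (1977), 329–355.

[2] H. Attouch, H. Brézis, *Duality for the sum of convex functions in general Banach spaces*, in: Aspects of Mathematics and its Applications, North-Holland, 1986, 125–133.

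[3] S. Baaj, P. Julg, *Théorie bivariante de Kasparov et opérateurs non bornés dans les C\*-modules hilbertiens*, C. R. Acad. Sci. Paris Sér. I **296** (1983), 875–878.

[4] A. Blass, *Combinatorial cardinal characteristics of the continuum*, in: Handbook of Set Theory, Springer, 2010, 395–489.

[5] H. Brézis, M. G. Crandall, A. Pazy, *Perturbations of nonlinear maximal monotone sets in Banach space*, Comm. Pure Appl. Math. **23** (1970), 123–144.

[6] F. E. Browder, P. Hess, *Nonlinear mappings of monotone type in Banach spaces*, J. Funct. Anal. **11** (1972), 251–294.

[7] R. S. Burachik, V. Jeyakumar, *A dual condition for the convex subdifferential sum formula with applications*, J. Convex Anal. **12** (2005), 279–290.

[8] E. Ernst, M. Théra, *On the necessity of the Moreau-Rockafellar-Robinson qualification condition in Banach spaces*, Math. Program. **117** (2009), 149–161. Theorem numbers refer to XLIM research report 2006-02.

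[9] N. J. Kalton, *Extension of linear operators and Lipschitz maps into C(K)-spaces*, New York J. Math. **13** (2007), 317–381.

[10] J. J. Moreau, *Fonctionnelles convexes*, Collège de France, Paris, 1967.

[11] U. Mosco, *Convergence of convex sets and of solutions of variational inequalities*, Adv. Math. **3** (1969), 510–585.

[12] S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. **1** (1976), 130–143.

[13] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[14] S. A. Saxon, L. M. Sánchez Ruiz, *Optimal cardinals for metrizable barrelled spaces*, J. London Math. Soc. (2) **51** (1995), 137–147.

[15] E. Zeidler, *Nonlinear Functional Analysis and its Applications II/B*, Springer, 1990.

[16] M. Zippin, *Applications of Michael's continuous selection theorem to operator extension problems*, Proc. Amer. Math. Soc. **127** (1999), 1371–1378.
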